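\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{rema}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\XX}{\mathcal{X}}

\begin{document}
\title{\LARGE \bf How Much Randomness Do Asynchronous Iterations\\ Need on an Unknown Rooted Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suitable random asynchronous iterations bring $N$ agents to consensus under every stochastic matrix whose graph is rooted. This paper determines how fast a schedule chosen independently of the matrix and the states can be, and how much randomness it needs. A deterministic periodic schedule that generates consensus for all rooted matrices needs $\Theta(N^2)$ steps and $\Theta(N^3)$ individual updates per period. If one of $M$ schedules is drawn uniformly, and for each rooted matrix the product must be scrambling with probability at least $1-\delta\geq 1/2$, then the optimal number of steps is $\Theta(\min\{N^2,\,N\ln(1/\delta)+N^2/(1+\delta M)\})$. Independent and identically distributed update sets need $\Omega(N^2)$ steps on some rooted matrix, whatever their law, whereas history-dependent ones need only $O(N)$. The main lower bounds come from the $\ZZ_p$-Tucker lemma.
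\end{abstract}

\section{Introduction}

In a distributed coordination algorithm (DCA), an agent that updates replaces its state by a weighted average of its neighbors' states. Whether the agents agree in the end depends both on the coupling matrix and on the schedule of updates. The schedule matters most when agents give no weight to their own states, because different opinions can then follow one another around a cycle forever.

In 2014, Xia and Cao showed that a scrambling matrix generates consensus whenever every agent updates at bounded intervals \cite{XC}. In 2018, Chen, Xia, Cao and L\"u showed that a rooted graph is enough for a broad class of random schedules, which may depend on their whole history \cite{CXCL}. In 2019, Qin, Cao and Anderson treated random asynchronous updates on periodic networks as an application of a stochastic Lyapunov criterion \cite{QCA}. In 2022, Elboim, Peres and Peretz bounded the consensus time under Poisson clocks \cite{EPP}.

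The theorem of \cite{CXCL} provides single random schedules that serve all rooted networks. The condition on the graph cannot be weakened, so we ask how far the schedule can be improved. Can its randomness be reduced or removed, and does dependence on the history bring any gain in speed?

The closest deterministic results come from automata theory. In 2015, Chevalier, Hendrickx and Jungers related the scheduling of a \emph{known} set of stochastic matrices to synchronizing words \cite{CHJ}. In 2018, Aracena, Gadouleau, Richard and Salinas studied sequences of single updates that drive every Boolean network of a family to a fixed point \cite{AGRS}. Their argument for paths, which uses \cite{KK}, gives a lower bound of $(1-o(1))N^2$ single updates in our setting. They suggested that networks made of cycles might require more. Paths force only a linear number of parallel steps. They put no constraint on a periodic schedule beyond updating every agent.

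This paper makes the following contributions.
\begin{itemize}
\item[a)] We determine, up to absolute constants, the steps and updates needed to obtain a scrambling product on an unknown rooted network. The result covers every number of random seeds and every failure probability up to $1/2$.
\item[b)] We show that a deterministic periodic schedule needs a quadratic period merely to converge on all rooted networks. Also, any $T$ deterministic steps leave at least $N/(6\sqrt T)$ opinions on some rooted network. This is sharp up to a factor $O(\ln N)$ for $2N\leq T\leq N^2$.
\item[c)] We show that the history dependence allowed in \cite{CXCL} improves the worst-case time to a scrambling product by a factor of order $N$ over the best independent and identically distributed (i.i.d.) schedule.
\end{itemize}

Section \ref{se:2} fixes notation and states the problem. Section \ref{se:3} gives the results, and Section \ref{se:4} lists the steps of the argument. Examples and conclusions follow in Sections \ref{se:5} and \ref{se:6}. All proofs are in the appendix.

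\section{Preliminaries and Problem Formulation}\label{se:2}

\subsection{Preliminaries}

Let $V=\{1,\dots,N\}$ with $N\geq2$. The letters $c$ and $C$ denote positive absolute constants. The graph of a row stochastic matrix $A=(a_{ij})$ has an edge from $j$ to $i$ when $a_{ij}>0$. We call $A$ \emph{rooted} if some node has a path to every other node.

Let $\kappa(A)$ be the largest number of rows of $A$ with pairwise disjoint supports. The matrix is \emph{scrambling} if $\kappa(A)=1$. Put $\Delta(x)=\max_i x_i-\min_i x_i$. Then $A$ is scrambling exactly when there is $\lambda<1$ with $\Delta(Ax)\leq\lambda\Delta(x)$ for all $x$. If all entries of $A$ are $0$ or $1$, then $\kappa(A)$ counts the coordinates of $x$ that survive in $Ax$, and scrambling means exact consensus.

For a prime $p$, let $\XX$ be the set of tuples $X=(P_i)_{i\in\ZZ_p}$ of pairwise disjoint subsets of $V$, not all empty. We call the $P_i$ \emph{blocks}. Write $X\leq X'$ if $P_i\subseteq P_i'$ for all $i$, and define the shift $\omega X=(P_{i-1})_{i\in\ZZ_p}$. We use the following case of the $\ZZ_p$-Tucker lemma \cite{Zie,Meu}, a combinatorial theorem of Borsuk--Ulam type.

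\begin{prop}\label{prop:tucker}
Let $L$ be a finite set. Suppose that $\epsilon:\XX\to\ZZ_p$ and $\ell:\XX\to L$ satisfy:
\begin{itemize}
\item[a)] $\epsilon(\omega X)=\epsilon(X)+1$ and $\ell(\omega X)=\ell(X)$ for all $X$;
\item[b)] if $X\leq X'$ and $\ell(X)=\ell(X')$, then $\epsilon(X)=\epsilon(X')$.
\end{itemize}
Then $|L|\geq N$.
\end{prop}

\subsection{Problem Formulation}

For $\sigma\subseteq V$, let $A_\sigma$ agree with $A$ on the rows in $\sigma$ and with the identity on the other rows. As in \cite{CXCL}, the asynchronous DCA is
\begin{equation}\label{eq:dca}
x(k+1)=A_{\sigma_k}x(k).
\end{equation}
It \emph{generates consensus} if, for every $x(1)$, all coordinates tend to a common limit.

A \emph{schedule} is a sequence $s=(\sigma_1,\dots,\sigma_T)$. Its \emph{length} is $T$, its \emph{work} is $\sum_k|\sigma_k|$, and its product is $A_s=A_{\sigma_T}\cdots A_{\sigma_1}$.

A \emph{plan with $M$ seeds} is a list of $M$ schedules, with repetitions allowed, from which one is drawn uniformly. It may depend on $N$, but not on $A$ or on the states. Its length and work are the maxima over the list. The plan is \emph{$\delta$-reliable} if, for every rooted $A$, at most $\delta M$ of its products fail to be scrambling. Let $T^*(N,M,\delta)$ and $W^*(N,M,\delta)$ be the least length and the least work of such a plan. The case $M=1$ is the deterministic problem, and $M=2^j$ corresponds to $j$ shared random bits.

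\section{Bounds for Asynchronous Consensus}\label{se:3}

The main result determines both quantities. We read $\ln(1/0)$ as $\infty$.

\begin{theo}\label{th:main}
For $N\geq2$, $M\geq1$ and $0\leq\delta\leq1/2$, put
\[
\Phi=\min\Big\{N,\ \ln\frac1\delta+\frac{N}{1+\delta M}\Big\}.
\]
Then
\begin{align*}
cN\Phi&\leq T^*(N,M,\delta)\leq CN\Phi,\\
cN^2\Phi&\leq W^*(N,M,\delta)\leq CN^2\Phi.
\end{align*}
The upper bound on the work can be attained with one agent updating at each step.
\end{theo}

For $\delta=1/2$ the optimal length has order $N+N^2/M$. Up to constants, each random bit halves the time until the time is linear. In particular, $\log_2N-O(1)$ bits are necessary and sufficient for linear time. The term $\ln(1/\delta)$ shows that no amount of randomness beats a deterministic schedule by more than a constant factor once $\delta\leq e^{-N}$.

A periodic schedule could generate consensus without being scrambling within one period. Even so, its period must be quadratic.

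\begin{theo}\label{th:periodic}
Let $N\geq8$. If the periodic repetition of $s$ makes (\ref{eq:dca}) generate consensus for every rooted $A$, then $s$ has length at least $(N-4)(N-8)/16$ and work at least $cN^3$. Such a schedule exists with length $N(N+1)/2$ and work at most $N^3$.
\end{theo}

The next theorem measures how much disagreement a shorter schedule must leave.

\begin{theo}\label{th:rank}
Let $K(N,T)=\min_s\max_A\kappa(A_s)$, where $s$ has length $T$ and $A$ is rooted. Then
\[
K(N,T)\geq \frac{N}{6\sqrt T}\qquad\text{for all }T\geq1,
\]
and $K(N,T)\leq CN\ln N/\sqrt T$ for $2N\leq T\leq N^2$.
\end{theo}

Finally, randomness that is drawn afresh from a fixed law at every step cannot give the speedup of Theorem \ref{th:main}.

\begin{theo}\label{th:iid}
Let $\sigma_1,\sigma_2,\dots$ be i.i.d. with any law on $2^V$, and let $u=\EE|\sigma_1|\leq N$. There is a rooted $A$ such that, for all $T$,
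\[
\PP(A_{\sigma_T}\cdots A_{\sigma_1}\text{ is scrambling})\leq 432\,uT/N^3 .
\]
Conversely, for the uniform law on $2^V$ and every rooted $A$, the product of $2t$ steps is scrambling with probability at least $1-4N^2/t$.
\end{theo}

In contrast, Corollary \ref{co:history} in the appendix gives a process that meets the hypotheses of \cite[Theorem 1]{CXCL} and needs only $O(N)$ steps.

\begin{rema}
All lower bounds are witnessed by matrices with entries $0$ and $1$, so they owe nothing to small weights. They concern rooted matrices, the class in \cite[Theorem 1]{CXCL}, and they use the fact that the roots are unknown. If a root is known, as it is for an irreducible matrix, then updating all the other agents $N-1$ times gives a scrambling product.
\end{rema}

\section{Technical Skeleton}\label{se:4}

First, we pass from matrices to tokens that move backward in time. Backward walks on a cycle are also the main tool of \cite{CXCL}, and domination of $0$--$1$ matrices is used in \cite{CHJ}.

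Call $\varphi:V\to V$ \emph{unicyclic} if it has exactly one cycle, possibly a fixed point. Let $A^\varphi$ be the stochastic matrix with ones at the positions $(v,\varphi(v))$. It is rooted when $\varphi$ is unicyclic. A token reads a schedule in the order $\tau_t=\sigma_{T+1-t}$, $t=1,\dots,T$. At step $t$ it moves from its position $v$ to $\varphi(v)$ if $v\in\tau_t$, and stays otherwise. Let $\varphi_s(v)$ be the final position of the token that starts at $v$.

\begin{lemm}\label{le:token}
Row $v$ of $A^\varphi_s$ has its one in column $\varphi_s(v)$, so $\kappa(A^\varphi_s)=|\varphi_s(V)|$. For every rooted $A$ there is a unicyclic $\varphi$ such that $\kappa(A_s)\leq|\varphi_s(V)|$ for all $s$.
\end{lemm}

Second, we construct the hard networks. Fix a linear order $\prec$ on $V$, a prime $p$, and an integer $b\geq1$ with $pb\leq N$. Let $\XX_b\subseteq\XX$ consist of the tuples whose blocks all have at least $b$ agents. For $X\in\XX_b$, list $P_0,\dots,P_{p-1}$ in turn, each in increasing order, and close the list into a ring. Let $\varphi^X$ send each agent of the ring to its successor, and all other agents to the least agent of the ring.

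A token \emph{traverses} a block when it goes from the first agent of that block to the first agent of the next. Token $i$ starts at the first agent of $P_i$, and $d_i(X,s)$ is the number of traversals it completes. For a list of schedules $s^1,\dots,s^k$, put
\[
D(X)=\sum_{j=1}^k\sum_{i\in\ZZ_p}d_i(X,s^j).
\]
Call $X$ \emph{balanced} if, for each $j$, the number $d_i(X,s^j)$ does not depend on $i$. Token $i$ ends in block $P_{i+d_i}$. Hence a balanced $X$ gives one rooted matrix $A=A^{\varphi^X}$ with
\begin{equation}\label{eq:bal}
\kappa(A_{s^j})\geq p,\qquad j=1,\dots,k.
\end{equation}

The key observation is that inserting agents into blocks can only delay the tokens. Two comparable tuples with the same total $D$ therefore have the same individual counts, which is what condition b) of Proposition \ref{prop:tucker} requires.

\begin{lemm}\label{le:balance}
If no $X\in\XX_b$ is balanced, then $D$ takes more than $N-pb$ distinct values on $\XX_b$, all of them positive integers.
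\end{lemm}

The labelling in its proof is modelled on the combinatorial proofs of Kneser-type theorems \cite{Mat,Zie} and of necklace splitting \cite{Pal}.

Third, we show that a cheap schedule leaves $D$ too few values. A traversal takes at least $b$ steps, so a schedule of length $T$ satisfies
\begin{equation}\label{eq:speed}
d_i(X,s)\leq T/b.
\end{equation}
To bound the counts by the work, we choose the order at random and use the classical first-moment estimate for increasing subsequences.

\begin{lemm}\label{le:slow}
Let $s$ have work at most $W$. With probability at least $1-W2^{-b}$, a uniformly random order $\prec$ is \emph{slow} for $s$: for every $X\in\XX_b$, every token on the ring completes at most $16W/b^2$ traversals.
\end{lemm}

Finally, the upper bounds come from freezing exactly one agent of the unknown cycle. Isolating one member of an unknown set by sampling at geometric rates is a standard device in radio networks \cite{BGI}.

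\begin{lemm}\label{le:upper}
\begin{itemize}
\item[a)] One schedule of length $N(N+1)/2$ makes $\varphi_s$ constant for all unicyclic $\varphi$.
\item[b)] For each $n\geq1$ there is a random schedule of fixed length at most $(4n+1)N$ with the following property. For each nonempty $Z\subseteq V$, with probability at least $1-e^{-n/6}$, the map $\varphi_s$ is constant for all unicyclic $\varphi$ whose cycle has vertex set $Z$.
\end{itemize}
The conclusions about $\varphi_s$ remain true if each step is split into single updates.
\end{lemm}

\section{Numerical Examples}\label{se:5}

Take $N=4$, $p=b=2$, the natural order, and the round-robin schedule $s=(\{4\},\{3\},\{2\},\{1\})$. For $X=(\{1,2\},\{3,4\})$ one finds $(d_0,d_1)=(2,1)$, and one pass gives every agent the value $x_1$. For $X=(\{1,3\},\{2,4\})$ one finds $(d_0,d_1)=(1,1)$, so $X$ is balanced. Its matrices are
\[
A=\begin{pmatrix}0&0&1&0\\0&0&0&1\\0&1&0&0\\1&0&0&0\end{pmatrix},\quad
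A_s=\begin{pmatrix}0&1&0&0\\1&0&0&0\\0&1&0&0\\1&0&0&0\end{pmatrix},
\]
and two opinions are exchanged in every pass.

For a larger network, take $N=10^4$. By Theorem \ref{th:periodic}, the shortest period that works for all rooted matrices lies between $6{,}242{,}502$ and $50{,}005{,}000$. By Lemma \ref{le:upper} with $n=18$, a random schedule of at most $730{,}000$ steps is scrambling on each rooted matrix with probability above $0.95$.

\section{Conclusions}\label{se:6}

On an unknown rooted network, randomness is not needed for consensus, but removing it multiplies the time and the work to a scrambling product by a factor of order $N$. Theorem \ref{th:main} gives the whole trade-off between these extremes. We have not determined the leading constant in Theorem \ref{th:periodic}, whether the logarithm in Theorem \ref{th:rank} is needed, or the best speed of update sets that are independent but not identically distributed.

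\appendix

\subsection{Technical Details}

\textbf{Proof of Lemma \ref{le:token}:} Multiplying the unit row vector $e_v^{\top}$ on the right by $A^\varphi_\sigma$ performs one token step. This gives the first claim.

For a rooted $A$, take a spanning tree directed away from a root $v_0$. Let $\varphi(v)$ be the parent of $v\neq v_0$, and let $\varphi(v_0)$ be any $j$ with $a_{v_0j}>0$. Every orbit visits $v_0$, so $\varphi$ is unicyclic. The support of $A_s$ contains that of $A_s^\varphi$. Thus $\varphi_s(V)$ meets the support of every row of $A_s$, and $\kappa(A_s)\leq|\varphi_s(V)|$. \hfill$\square$

\textbf{Proof of Lemma \ref{le:balance}:} We first prove that
\begin{equation}\label{eq:mono}
X\leq X'\ \Longrightarrow\ d_i(X',s)\leq d_i(X,s)
\end{equation}
on $\XX_b$. For $t\in\{0,\dots,T,\infty\}$, define
\[
f_v(t)=\min\{t'>t: v\in\tau_{t'}\},\qquad\min\emptyset=\infty .
\]
A token that is at $v$ after step $t$ leaves at step $f_v(t)$. Let $F_P$ be obtained by applying the maps $f_v$, $v\in P$, in increasing order of $v$. Each $f_v$ is nondecreasing and satisfies $f_v(t)\geq t$. Inserting further maps into the composition can only increase it, so $P\subseteq P'$ implies $F_P\leq F_{P'}$. Now $d_i(X,s)\geq n$ holds exactly when
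\[
F_{P_{i+n-1}}\circ\dots\circ F_{P_i}(0)\leq T,
\]
which proves (\ref{eq:mono}). The same formula gives $d_i(\omega X,s)=d_{i-1}(X,s)$.

Since $p$ is prime, a nonconstant tuple $y=(y_i)_{i\in\ZZ_p}$ has $p$ distinct shifts. Choose a representative $y^0$ in each orbit and put $\operatorname{sg}(\omega^ay^0)=a\in\ZZ_p$. Assume that no tuple is balanced, and label $\XX$ as follows.

If $X\in\XX_b$, let $y_i=(d_i(X,s^1),\dots,d_i(X,s^k))$. The tuple $y$ is nonconstant. Put $\ell(X)=(1,D(X))$ and $\epsilon(X)=\operatorname{sg}(y)$.

If $X\notin\XX_b$, let $y_i=\min\{|P_i|,b\}$ and $\ell(X)=(0,\sum_iy_i)$. The sum lies between $1$ and $pb-1$. If $y$ is nonconstant, put $\epsilon(X)=\operatorname{sg}(y)$. Otherwise let $\epsilon(X)$ be the index of the block containing the least agent of $\bigcup_iP_i$.

Condition a) of Proposition \ref{prop:tucker} holds by construction. For b), let $X\leq X'$ and $\ell(X)=\ell(X')$. The associated tuples $y,y'$ are comparable entry by entry, by (\ref{eq:mono}) in the first case and by inclusion in the second. They have the same total, so $y=y'$. If $y$ is nonconstant, the signs agree. If $y$ is constant, then all blocks of $X$ and $X'$ have one common size below $b$, so $X=X'$.

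Hence $\ell$ takes at least $N$ values, of which at most $pb-1$ occur outside $\XX_b$. Lastly, $D(X)=0$ would make $X$ balanced. \hfill$\square$

\textbf{Proof of Lemma \ref{le:slow}:} Write the elements of $\tau_1,\tau_2,\dots$ as one word with at most $W$ letters, arranging each set independently of $\prec$. Put $\nu=\lfloor b^2/16\rfloor$. Any $b$ given positions carry strictly increasing letters with probability at most $1/b!$. So the probability that some window of at most $\nu$ consecutive letters contains an increasing subsequence of length $b$ is at most
\[
W\binom{\nu}{b}\frac1{b!}\leq W\Big(\frac{e^2\nu}{b^2}\Big)^b\leq W2^{-b}.
\]
Suppose there is no such window. The moves of a traversal form an increasing subsequence of length at least $b$, so they span more than $b^2/16$ letters. Successive traversals by one token span disjoint parts of the word, and the bound follows. \hfill$\square$

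\textbf{Proof of Lemma \ref{le:upper}:} We describe schedules in reading order. Both begin with $N$ copies of $V$, which bring all tokens onto the cycle $Z$. A \emph{test} $(B,t)$ consists of $t$ copies of $V\setminus B$. If $|B\cap Z|=1$ and $t\geq|Z|-1$, the test collects all tokens at the agent in $B\cap Z$. Tokens that have met stay together. These facts also hold when steps are split into single updates: in each split step every token outside $B$ advances at least once, and no token leaves an agent of $B$.

For a), use the tests $(\{v\},N-v)$, $v=1,\dots,N$. The test with $v=\min Z$ succeeds because $|Z|\leq N-v+1$. The total length is $N+N(N-1)/2$.

For b), let a \emph{sweep} consist of the tests $(B_j,2^j)$, $1\leq j\leq\lceil\log_2N\rceil$, where $B_j$ contains each agent independently with probability $2^{-j}$. A sweep has length below $4N$. Choose $j$ in this range with $2^{j-1}\leq|Z|\leq2^j$. Then
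\[
\PP(|B_j\cap Z|=1)=\frac{|Z|}{2^j}(1-2^{-j})^{|Z|-1}\geq\frac1{2e}>\frac16 .
\]
Using $n$ independent sweeps proves b). \hfill$\square$

\textbf{Proof of Theorem \ref{th:main}:} \emph{Lower bounds.} A reliable plan has length and work at least $1$, and $\Phi\leq N$. By adjusting $c$ we may therefore assume that $N$ is large. Take $p=2$ and $b=\lfloor N/4\rfloor\geq N/8$, so that $N-2b\geq N/2$.

Fix a $\delta$-reliable plan. Suppose that, for some order and some $h>0$, a set $\mathcal S$ of at least $0.9M$ seeds satisfies $d_i(X,s)\leq h$ for all $X\in\XX_b$ and both $i$. We claim that
\begin{equation}\label{eq:h}
\Phi\leq22h .
\end{equation}
For any list of $k\leq N/(4h)$ seeds from $\mathcal S$, we have $D\leq2kh\leq N/2$. By Lemma \ref{le:balance} and (\ref{eq:bal}), all seeds of the list fail on one common matrix $A^{\varphi^X}$.

The set $\mathcal S$ contains $\lfloor\delta M\rfloor+1$ distinct seeds, and these cannot all fail on one matrix. Hence
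\begin{equation}\label{eq:h1}
N/(1+\delta M)\leq4h .
\end{equation}
If $h>N/4$, then (\ref{eq:h}) is immediate. Otherwise put $k=\lfloor N/(4h)\rfloor\geq N/(8h)$ and count the lists of $k$ seeds from $\mathcal S$, with repetitions allowed. There are at most $3^N$ tuples $X$, and at most $\delta M$ seeds fail on each. Thus
\[
(0.9M)^k\leq3^N(\delta M)^k .
\]
It follows that $\delta>0$ and
\[
\tfrac12\ln(1/\delta)\leq\ln(0.9/\delta)\leq 8h\ln3\leq9h .
\]
Together with (\ref{eq:h1}), this proves (\ref{eq:h}).

If the plan has length $T$, then (\ref{eq:speed}) allows $h=T/b$ for all seeds. Hence $T\geq N\Phi/176$.

If the plan has work $W$, we may assume $W\leq N^3$, and then $W2^{-b}\leq0.1$. By Lemma \ref{le:slow} and averaging, some order is slow for at least $0.9M$ seeds. Taking $h=16W/b^2$ gives $W\geq cN^2\Phi$.

\emph{Upper bounds.} Work is at most $N$ times length and is unchanged by splitting steps, so it suffices to bound the length. By Lemmas \ref{le:token} and \ref{le:upper}a), $T^*\leq N(N+1)/2$. This settles the case $\Phi=N$, which includes $\delta=0$.

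For $\delta>0$ we sample the seeds, as in Newman's reduction of shared randomness \cite{New}. Put
\[
k=\lfloor\delta M\rfloor+1,\qquad n=\big\lceil6\big(\ln(e/\delta)+N/k\big)\big\rceil ,
\]
and draw $M$ schedules independently from Lemma \ref{le:upper}b). The probability that some $k$ of them fail for a common set $Z$ is at most
\[
2^N\binom Mk e^{-nk/6}\leq2^N\Big(\frac e\delta\, e^{-n/6}\Big)^k\leq(2/e)^N<1 .
\]
By Lemma \ref{le:token}, some outcome is a $\delta$-reliable plan. Since $k\geq(1+\delta M)/2$ and $\ln(1/\delta)\geq\ln2$, its length is at most $CN(\ln(1/\delta)+N/(1+\delta M))$. \hfill$\square$

\textbf{Proof of Theorem \ref{th:periodic}:} The schedule of Lemma \ref{le:upper}a) has a scrambling product for every rooted $A$. Under its repetition, the intervals $[\min_ix_i(k),\max_ix_i(k)]$ are nested and shrink to a point. This proves existence.

Conversely, let $s$ have length $T$ and work $W$, and let its repetition generate consensus for every rooted matrix. Take $p=2$, $b=\lfloor N/4\rfloor$ and any order. We apply Lemma \ref{le:balance} to the single schedule formed by $N$ copies of $s$.

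Fix $X\in\XX_b$, and write $\varphi=\varphi^X$ and $m=|P_0|+|P_1|$. Consensus means that some iterate of $\varphi_s$ is constant. The images of the iterates stabilize within $N$ steps, so $(\varphi_s)^N$ is constant. Its value is a fixed point of $\varphi_s$ on the ring.

Unroll the ring onto $\ZZ$, so that each move adds $1$. One pass of $s$ induces a map $g:\ZZ\to\ZZ$ with $g(z+m)=g(z)+m$. It is nondecreasing, because tokens cannot overtake each other. A lift $z_*$ of the fixed point satisfies $g(z_*)=z_*+\rho m$ for an integer $\rho=\rho(X)\geq0$. For $z_*\leq z\leq z_*+m$, we get
\[
z_*+N\rho m\leq g^N(z)\leq z_*+(N\rho+1)m .
\]
Each lap crosses two block boundaries, so $|d_i-2N\rho|\leq2$ for $i=0,1$. Both tokens end in the same block, so $d_0+d_1$ is odd. Therefore $X$ is not balanced, and
\[
D(X)\in4N\rho(X)+\{-3,-1,1,3\}.
\]

Put $R=\max_X\rho(X)$. Lemma \ref{le:balance} gives $4(R+1)>N/2$, that is, $R>(N-8)/8$. On a maximizing ring, the token at the fixed point makes $R$ laps in one pass. Hence
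\[
T\geq2bR\geq(N-4)(N-8)/16 .
\]
The same token completes at least $2R-1$ traversals. For the work bound we may assume that $N$ is large and $W\leq N^3$. By Lemma \ref{le:slow} the order can then be taken slow for $s$, which gives $W\geq(2R-1)b^2/16\geq cN^3$. \hfill$\square$

\textbf{Proof of Theorem \ref{th:rank}:} \emph{Lower bound.} Put $a=N/\sqrt{8T}$. It suffices to show $K\geq a/2$, which is trivial if $a<2$. Otherwise Bertrand's postulate gives a prime $p\in(a/2,a]$. Let $b=\lfloor N/(2p)\rfloor\geq N/(4p)$. For any one schedule of length $T$, (\ref{eq:speed}) gives
\[
D\leq pT/b\leq4p^2T/N\leq N/2\leq N-pb .
\]
By Lemma \ref{le:balance} some tuple is balanced, and (\ref{eq:bal}) gives $K\geq p$.

\emph{Upper bound.} Let $r=\lceil C_0N\ln N/\sqrt T\rceil$ for a large absolute constant $C_0$. We may assume $r<N$. Put
\[
J=\lceil\log_2(2N/r)\rceil,\qquad k=\Big\lfloor\frac r{8(J+1)}\Big\rfloor .
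\]
Since $T\leq N^2$, we have $r\geq C_0\ln N\geq8(J+1)$. Hence $k\geq r/(16(J+1))$.

In reading order, start with $N$ copies of $V$ and continue with $n$ independent phases of $4\cdot2^J\leq16N/r$ steps each. In a phase, each agent $v$ independently draws a positive integer $\theta_v$ with $\PP(\theta_v\geq t)=1/t$. It updates at step $t$ of the phase exactly when $t\geq\theta_v$.

Fix a unicyclic $\varphi$, and suppose that more than $r$ positions of its cycle are occupied when a phase starts. The gaps between consecutive occupied positions sum to at most $N$, so more than $r/2$ of them are at most $2^J$. For some $G\in\{1,2,4,\dots,2^J\}$, at least $4k$ gaps therefore lie in $(G/2,G]$. Number these in cyclic order and select those numbered $1,5,\dots,4k-3$. To each selected gap attach the zone of $2G$ consecutive agents that begins at its rear token. Any four of the numbered gaps have total length above $2G$, so the $k$ zones are disjoint.

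Call a zone \emph{good} if one agent $z$ in its second half has $\theta_z>4G$ and all its other agents have $\theta_v\leq2G$. Given the past, the zones are good independently, each with probability
\[
\frac G{4G+1}\Big(1-\frac1{2G+1}\Big)^{2G-1}\geq\frac1{5e}>\frac1{14}.
\]
In a good zone, both tokens of the selected gap start at or before $z$. All agents of the zone other than $z$ update from step $2G$ on, while $z$ is frozen through step $4G$. So the two tokens meet at $z$. The number of occupied positions thus falls by at least the number $Y$ of good zones, and
\[
\EE(e^{-Y}\mid\text{past})\leq\Big(1-\frac{1-e^{-1}}{14}\Big)^k\leq e^{-k/23}.
\]
Set $Y=k$ in phases that start with at most $r$ occupied positions, so that the bound $e^{-k/23}$ always holds.

If more than $r$ positions are occupied at the end, the values of $Y$ sum to less than $N$. By Markov's inequality this has probability at most $e^{N-nk/23}$, which is below $N^{-N}$ for $n=\lceil23N(2+\ln N)/k\rceil$. There are at most $N^N$ maps $\varphi$. Hence one schedule has $|\varphi_s(V)|\leq r$ for all unicyclic $\varphi$.

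Its length is at most $N+C_1N^2(\ln N)^2/r^2$, with $C_1$ independent of $C_0$. For large $C_0$ this is at most $N+T/2\leq T$. Pad the schedule with empty sets and apply Lemma \ref{le:token}. \hfill$\square$

\textbf{Proof of Theorem \ref{th:iid}:} The update sets are also i.i.d. in reading order. Put $\pi_v=\PP(v\in\sigma_1)$ and $\eta=12u/N^3$. We must bound the probability by $36\eta T$.

If $\pi_v\leq9\eta$ for some $v$, let $\varphi$ be constant with a value other than $v$. The product can be scrambling only if $v$ updates, and this has probability at most $9\eta T$.

Otherwise, number the agents so that $w_v=1/\pi_v$ is nondecreasing. Put $S_m=w_1+\dots+w_m$ and $n=\lceil N/2\rceil$. The Cauchy--Schwarz inequality gives $S_n\geq n^2/u$, and so
\[
\sum_{m=n+1}^N\frac{w_m}{S_m^2}\leq\sum_{m=n+1}^N\Big(\frac1{S_{m-1}}-\frac1{S_m}\Big)\leq\frac u{n^2}.
\]
As $n^2(N-n)\geq N^3/12$, some $m$ has $w_m/S_m^2\leq\eta$. Then $w_m\leq S_m/3$, since otherwise $\pi_m<9w_m/S_m^2\leq9\eta$.

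Let $\varphi$ have the cycle $1\to2\to\dots\to m\to1$ and send all other agents to $1$. Unroll the cycle, giving length $w_v$ to the edge that leaves $v$. A token at $v$ advances by a distance with mean $1$ and variance at most $w_v\leq w_m$. Its displacement minus the elapsed time is therefore a martingale, with variance at most $w_mT$ at time $T$.

Since $w_m\leq S_m/3$, we can start two tokens at a distance in $[S_m/3,2S_m/3]$. If they end at the same agent, their distance has changed by at least $S_m/3$. The change has second moment at most $4w_mT$. By Chebyshev's inequality, the probability is at most $36w_mT/S_m^2\leq36\eta T$.

For the converse, take $\varphi$ from Lemma \ref{le:token}, with a cycle of length $m$. Each token reaches the cycle in expected time at most $2N$. All have done so after $t$ steps, except with probability at most $2N^2/t$. Now place a token on every agent of the cycle. Each of the $m$ gaps starts at $1$ and performs a symmetric walk with steps in $\{-1,0,1\}$ and variance $1/2$, until it is absorbed at $0$ or $m$. The expected absorption time is $2(m-1)$. After $t$ further steps all gaps are absorbed, except with probability at most $2N^2/t$, and then all tokens coincide. \hfill$\square$

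\subsection{A Corollary on History Dependence}

\begin{coro}\label{co:history}
There are a process $\{\sigma_k\}$ and a time $T_0\leq73N$ such that, for every rooted $A$, the hypotheses of \cite[Theorem 1]{CXCL} hold and $A_{\sigma_{T_0}}\cdots A_{\sigma_1}$ is scrambling with probability at least $0.9$. Any i.i.d. process needs at least $N^2/480$ steps to reach this probability for every rooted $A$.
\end{coro}

\textbf{Proof:} Concatenate independent copies of the schedule of Lemma \ref{le:upper}b) with $n=18$, and let $T_0$ be the length of one copy. Independently at each step, with probability $\varepsilon=1/(20T_0)$, replace the update set by a uniformly random subset of $V$.

Given any history, every subset of $V$ now has probability at least $\varepsilon2^{-N}$. So the transition probabilities have a positive lower bound, and their support is independent of the history, covers $V$ and contains every singleton. This gives conditions b)--e) of \cite[Theorem 1]{CXCL}, while condition a) is rootedness. The first $T_0$ steps fail with probability at most $e^{-3}+1/20<0.1$. The last claim follows from Theorem \ref{th:iid}. \hfill$\square$

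\end{document}
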